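\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\toD}{\stackrel{\mathcal{D}}{\longrightarrow}}

\title{Necessary and sufficient conditions for the asymptotics of the optimal value of SAA with AMIS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the optimal value of sample average approximation (SAA) with adaptive multiple importance sampling (AMIS) is asymptotically the minimum of a conditionally Gaussian process over the optimal set. The integrand may be discontinuous and unbounded, the limiting covariance may be random, and moments of some order $q>2$ are taken only at individual decisions. The limit law holds if no single sample can lower the optimal value by an amount of order $n^{-1/2}$. This condition is also necessary when the sampling densities are comparable to a fixed density. For Lipschitz integrands whose weighted modulus has $p\le2$ moments, we characterize the objectives for which the limit law always holds. Under quadratic growth at finitely many minimizers, the classical exponent $p=2$ drops to $p=4/3$.
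\end{abstract}

\noindent\textbf{Key words.} sample average approximation, adaptive multiple importance sampling, optimal value, central limit theorem, martingale difference sequence, heavy tails.

\smallskip
\noindent\textbf{AMS subject classifications.} 90C15, 60F05, 65C05

\section{Introduction}
Consider the stochastic program
\begin{equation}\label{eq:true}
\min_{x\in\X}\Big\{f(x):=\int_\Theta F(x,\theta)\dd\theta\Big\},
\end{equation}
where $\X\subset\R^m$ is nonempty and compact and $\Theta\subset\R^r$. Typically $F(x,\theta)=g(x,\theta)\phi(x,\theta)$, where $g$ is a cost and $\phi(x,\cdot)$ is a probability density that may depend on the decision $x$.

Sample average approximation (SAA) replaces the integral by an average over random samples. Importance sampling draws these samples from one density and divides $F$ by that density. In the adaptive version, $\theta_i$ is drawn from a density $\psi_i$ chosen after $\theta_1,\dots,\theta_{i-1}$ have been seen, and one solves
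\begin{equation}\label{eq:saa}
\inf_{x\in\X}\Big\{f_n(x):=\frac1n\sum_{i=1}^n\xi_i(x)\Big\},\qquad \xi_i(x):=\frac{F(x,\theta_i)}{\psi_i(\theta_i)}.
\end{equation}
Following \cite{Feng,ZL}, we call \eqref{eq:saa} SAA with adaptive multiple importance sampling (AMIS). The name goes back to Cornuet et al.\ \cite{Cornuet}, whose algorithm also reweights past samples; that variant is not studied here. We write $\vartheta$ and $\vartheta_n$ for the optimal values of \eqref{eq:true} and \eqref{eq:saa}, $\T$ for the set of minimizers of $f$, and $\Delta(x):=f(x)-\vartheta$ for the optimality gap. Our subject is the limit law
\begin{equation}\label{eq:law}
\sqrt n(\vartheta_n-\vartheta)\toD\min_{x\in\T}Y(x),
\end{equation}
in which $Y$ is a centered Gaussian process, or a mixture of such processes.

For independent and identically distributed (iid) samples, \eqref{eq:law} is due to Shapiro \cite{Shapiro}, who assumed a square integrable Lipschitz modulus. His proof combines a functional central limit theorem (CLT) with the Delta theorem. The same route was taken for discontinuous integrands by Eichhorn and R\"omisch \cite{ER}, Kr\"atschmer \cite{Kr}, Westerhout et al.\ \cite{West} and, most recently, Nguyen, Westerhout and Guo \cite{NWG}. These works give sufficient conditions, and they need the whole process $\sqrt n(f_n-f)$ to converge. Oliveira and Thompson \cite{OT} obtained nonasymptotic bounds for heavy-tailed H\"older moduli, still with at least two moments.

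For adaptive sampling, Feng et al.\ \cite{Feng} proved uniform convergence of $f_n$. Delyon and Portier \cite{DP} proved a CLT for a fixed integrand, assuming convergent conditional variances and a conditional moment of order larger than two. Limit theorems for roots and optimal solutions appear in \cite{He,Aol}, and functional CLTs for martingales under entropy conditions in \cite{Lev,Nish}. The work closest to ours is that of Zhang and Li \cite{ZL}. Besides a result on uniform exponential convergence, they state \eqref{eq:law} for SAA with AMIS in \cite[Theorem 4.4]{ZL} and in two variants. They require a Lipschitz integrand, bounded weighted samples at one point, and a weighted Lipschitz modulus that is bounded in mean square. A further hypothesis of theirs forces $Y$ to be constant on $\T$; see Remark \ref{rem:ZL}.

That last hypothesis can be removed by known martingale methods. The square integrability of the modulus, or of the envelope $\sup_x|\xi_i(x)|$, is a more serious restriction, because division by $\psi_i$ preserves first moments but can destroy second ones. Moreover, a functional CLT controls fluctuations of both signs at all decisions. For $\vartheta_n$, the dangerous ones are downward fluctuations large enough to overcome the gap $\Delta$. We therefore replace the functional CLT by a one-sided approximation, and obtain the following results.

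\textbf{(i)} We prove \eqref{eq:law} for arbitrary adaptation rules and an arbitrary, possibly random, limiting covariance (Theorem \ref{thm:main}). We assume a one-sided $L_1$ continuity of $F$, a bound on the conditional moments of $\xi_i(x)$ of some order $q>2$, and
\begin{equation}\label{eq:introJ}
\max_{i\le n}\,\sup_{x\in\X}\frac{\max\{-\xi_i(x),0\}}{\sqrt n+n\Delta(x)}\toP0 .
\end{equation}
A second case of the theorem treats square integrable moduli and contains the optimal value results of \cite{ZL}.

\textbf{(ii)} If the $\psi_i$ stay within constant factors of a fixed density, then \eqref{eq:introJ} is \emph{necessary and sufficient} for \eqref{eq:law}. It then reduces to an explicit tail condition in which the adaptation rule does not appear. We also characterize when $\vartheta_n-\vartheta=O_p(n^{-1/2})$ (Theorem \ref{thm:iff}). For the functional CLT we obtain a necessary and sufficient condition without any comparability of the densities (Theorem \ref{thm:fclt}).

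\textbf{(iii)} Suppose that the weighted Lipschitz modulus has only $p\in[1,2]$ moments. For a given objective $f$, we show that \eqref{eq:law} holds for all such models if and only if the set $\{\Delta\le\epsilon\}$ can be covered by $O(\epsilon^{2-q})$ balls of radius $\epsilon^{2/p-1}$ (Theorem \ref{thm:moments}). In particular, $p=4/3$ suffices under quadratic growth at finitely many minimizers. If $q\ge m+2$, Lebesgue integrability of the Lipschitz modulus of $F$ suffices for every $f$. These exponents are sharp (Corollary \ref{cor:exponents}).

To our knowledge, the optimal value criteria in (ii) and (iii) are new even for iid samples. They cover problems in which $\sqrt n\sup_x|f_n(x)-f(x)|$ is unbounded in probability, so that the Delta theorem is unavailable (Remark \ref{rem:examples}). We do not claim to contain the iid results of \cite{Kr,NWG}, whose entropy conditions are of a different kind from our continuity assumption.

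Several ideas in the proofs are classical. Separating a few large summands from a truncated sum is the method of Fuk and Nagaev \cite{FN}. The role of a weak second moment of the envelope in the iid functional CLT is known from Alexander \cite{Alex} and Andersen et al.\ \cite{AGOZ}, and our necessity argument adapts the tail comparison behind \cite[Lemma 10.1]{LT}. Covering numbers of near-optimal sets are familiar from the near-optimality dimension of bandit theory \cite{Bubeck}.

Section \ref{sec:prelim} collects the martingale tools. Section \ref{sec:lower} proves the one-sided approximation. Section \ref{sec:asym} contains the functional CLT and the main results, and Section \ref{sec:concl} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}
\subsection{Basic Notation}
We work on a complete probability space $(\Omega,\mathscr F,P)$ with a filtration $\{\G_i\}_{i\ge0}$ such that $\G_0$ contains the null sets. Conditional expectation and probability given $\G_i$ are written $E_i$ and $P_i$. We put $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$, and $\|\cdot\|$ is the Euclidean norm. The symbols $o_p$ and $O_p$ have their usual meaning. For $A\subset\X$, $N(A,\rho)$ is the least number of closed balls of radius $\rho$ with centers in $\X$ that cover $A$.

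For $Z:\X\to\R$, let
\[
\|Z\|_\infty=\sup_{x\in\X}|Z(x)|,\qquad w(Z,\delta)=\sup\{|Z(x)-Z(y)|:x,y\in\X,\ \|x-y\|\le\delta\}.
\]
A sequence of processes $Z_n$ is \emph{stochastically equicontinuous} (SE) if
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\big(w(Z_n,\delta)>\eta\big)=0\qquad\text{for every }\eta>0 .
\]
Random vectors converge \emph{stably} to a limit, defined on an extension of the probability space, if they converge to it in distribution under $P(\cdot\mid A)$ for every $A\in\mathscr F$ with $P(A)>0$.

All processes below are jointly measurable. By the measurable projection and selection theorems \cite[Theorems III.22 and III.23]{CV}, their suprema are measurable, and a point at which a process exceeds a given level can be selected measurably. The same holds for Borel functions of $(x,\theta)$, with Lebesgue measurability in $\theta$.

\subsection{Concentration Inequalities for Martingale Differences}
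\begin{lemma}\label{lem:ineq}
Let $d_1,\dots,d_n$ be martingale differences, $S=\sum_id_i$ and $V=\sum_iE_{i-1}d_i^2$. Let $t,v>0$.
\begin{enumerate}
\item[(i)] $P(|S|\ge t,\ V\le v)\le v/t^2$.
\item[(ii)] If $|d_i|\le b$ for all $i$, then $P(|S|\ge t,\ V\le v)\le2\exp\{-t^2/(2v+2bt)\}$.
\item[(iii)] If the $d_i$ are square integrable, then $P(|S|\ge t,\ V+\sum_id_i^2\le v)\le2\exp\{-t^2/(2v)\}$.
\end{enumerate}
\end{lemma}
Part (i) is Chebyshev's inequality for the martingale differences $d_i\ind\{\sum_{j\le i}E_{j-1}d_j^2\le v\}$. Part (ii) is due to Freedman \cite{Freedman}, and part (iii) to Bercu and Touati \cite[Theorem 2.1]{BT}. The next standard bound counts rare events.

\begin{lemma}\label{lem:count}
Let $B_i\in\G_i$ for $i\le n$. For every $\rho>0$ and every integer $k\ge1$,
\[
P\Big(\sum_{i=1}^n\ind_{B_i}\ge k,\ \sum_{i=1}^nP_{i-1}(B_i)\le\rho\Big)\le e\rho^k .
\]
\end{lemma}
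\begin{proof}
Since $1+t\le e^t$, the products $\prod_{i\le j}(1+\rho^{-1}\ind_{B_i})\exp\{-\rho^{-1}P_{i-1}(B_i)\}$ form a nonnegative supermartingale starting at $1$. On the stated event, the product with $j=n$ is at least $\rho^{-k}e^{-1}$. Markov's inequality gives the claim.
\end{proof}

\subsection{A Criterion for Stochastic Equicontinuity}
For $j\ge1$, fix a set $\mathcal N_j\subset\X$ with $|\mathcal N_j|\le C_\X2^{jm}$ and a Borel map $\pi_j:\X\to\mathcal N_j$ with $\|x-\pi_jx\|\le2^{-j}$. Put $\pi_\infty x=x$. A \emph{link of level $j$} is a pair $(z,z')\in\mathcal N_j\times(\mathcal N_j\cup\mathcal N_{j+1})$ with $\|z-z'\|\le3\cdot2^{-j}$. There are at most $C'_\X4^{jm}$ such pairs. We use chaining in the following form.

\begin{lemma}\label{lem:chain}
Let $W_n$ be processes on $\X$ and let $\ell_n\to\infty$ be integers. The value $\ell_n=\infty$ is allowed if $W_n$ has continuous paths. Suppose that for each $\varepsilon>0$ there are $c>0$ and events $\Omega_n$ with $\limsup_nP(\Omega_n^c)\le\varepsilon$ such that
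\[
P\big(\{|W_n(z)-W_n(z')|>j^{-2}\}\cap\Omega_n\big)\le2\exp(-c2^{cj})
\]
for all $n$ and all links $(z,z')$ of level $j\le\ell_n$. Then $Z_n=W_n\circ\pi_{\ell_n}$ is SE.
\end{lemma}
\begin{proof}
Fix $l$ and take $n$ with $\ell_n\ge l$. Outside an event of probability at most
\[
P(\Omega_n^c)+2C'_\X\sum_{j\ge l}4^{jm}\exp(-c2^{cj}),
\]
every link of level $j\in[l,\ell_n]$ has increment at most $j^{-2}$. The pair $(\pi_jx,\pi_{j+1}x)$ is a link of level $j$, and $(\pi_lx,\pi_ly)$ is a link of level $l$ when $\|x-y\|\le2^{-l}$. Telescoping gives $w(Z_n,2^{-l})\le3\sum_{j\ge l}j^{-2}$. Let $n\to\infty$, then $l\to\infty$, and then $\varepsilon\downarrow0$.
\end{proof}

\subsection{A Central Limit Theorem for Martingale Differences}
\begin{theorem}\label{thm:mclt}
Let $\{d_i,\G_i\}$ be martingale differences in $\R^l$ with $E_{i-1}\|d_i\|^2<\infty$ a.s. Suppose that $n^{-1}\sum_{i\le n}E_{i-1}[d_id_i^\top]\toP\Gamma$ for a finite random matrix $\Gamma$, and that each coordinate $d_{ij}$ satisfies the Lindeberg condition
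\begin{equation}\label{eq:lind}
\frac1n\sum_{i=1}^nE_{i-1}\big[d_{ij}^2\ind\{|d_{ij}|>\eta\sqrt n\}\big]\toP0\qquad\text{for every }\eta>0 .
\end{equation}
Then $n^{-1/2}\sum_{i\le n}d_i$ converges stably to a vector whose conditional law given $\mathscr F$ is $\mathcal N(0,\Gamma)$.
\end{theorem}
For square integrable $d_i$, this is the stable martingale CLT combined with the Cram\'er--Wold device; see \cite[Corollary 3.1]{HH} and \cite[Chapter 6]{HL}. The general case follows on multiplying $d_i$ by the predictable indicator $\ind\{\sum_{j\le i}E_{j-1}\|d_j\|^2\le n^2\}$. With probability tending to one, this changes none of the first $n$ terms.

\section{Uniform Lower Approximation of SAA with AMIS}\label{sec:lower}
From now on, $\Theta$ is a Borel set and $F:\X\times\R^r\to\R$ is a Borel function that vanishes for $\theta\notin\Theta$. The sample $\theta_i$ is $\G_i$-measurable. Its conditional density $\psi_i$ given $\G_{i-1}$ is $\G_{i-1}\otimes\mathcal B(\R^r)$-measurable. Conditional expectations of functions of $\theta_i$ always mean the versions obtained by integrating against $\psi_i$. The next two assumptions are in force in the rest of the paper.

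\begin{assumption}\label{ass:basic}
Each $\psi_i$ is positive on $\Theta$, and $F(x,\cdot)$ is integrable for each $x\in\X$.
\end{assumption}

\begin{assumption}\label{ass:calm}
$F$ is \emph{calm from below in the mean}: there are $C_0>0$ and $\kappa\in(0,1]$ such that
\[
D_\delta(x,\theta):=\sup\{F(x,\theta)-F(y,\theta):y\in\X,\ \|y-x\|\le\delta\}
\]
satisfies $\int_\Theta D_\delta(x,\theta)\dd\theta\le C_0\delta^\kappa$ for all $x\in\X$ and $\delta>0$.
\end{assumption}

Assumption \ref{ass:calm} is a one-sided $L_1$ version of the $L_p$ continuity condition of Andrews \cite{Andrews}. It does not involve the sampling densities, and it allows jumps and upward singularities whose location depends on $\theta$. It holds with $\kappa=1$ if
\begin{equation}\label{eq:lip}
|F(x,\theta)-F(y,\theta)|\le\alpha(\theta)\|x-y\|\quad\text{for all }x,y,\theta,\qquad\int_\Theta\alpha\dd\theta<\infty ,
\end{equation}
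where we take $\alpha=0$ outside $\Theta$.

As in \cite{ZL}, put
\[
\Upsilon_i(x)=\xi_i(x)-f(x),\qquad S_n(x)=\sum_{i=1}^n\Upsilon_i(x),\qquad H_n=f_n-f=S_n/n .
\]
If $h$ vanishes outside $\Theta$ and is nonnegative or integrable, then
\begin{equation}\label{eq:unbiased}
E_{i-1}\big[h(\theta_i)/\psi_i(\theta_i)\big]=\int_\Theta h\dd\theta .
\end{equation}
Hence the $\Upsilon_i(x)$ are martingale differences. This remains true if $x$ is replaced by a $\G_{i-1}$-measurable point. Our moment condition is the following.

\medskip
\noindent\textbf{(M)} For some $q>2$,
\[
M_n:=\sup_{x\in\X}\frac1n\sum_{i=1}^nE_{i-1}|\xi_i(x)|^q=\sup_{x\in\X}\frac1n\sum_{i=1}^n\int_\Theta\frac{|F(x,\theta)|^q}{\psi_i(\theta)^{q-1}}\dd\theta=O_p(1).
\]
The supremum stands outside the integral, so (M) is not a moment condition on the envelope.

\begin{lemma}\label{lem:incr}
For all $x,y\in\X$,
\begin{equation}\label{eq:L1}
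|f(x)-f(y)|\le C_0\|x-y\|^\kappa,\qquad\int_\Theta|F(x,\theta)-F(y,\theta)|\dd\theta\le2C_0\|x-y\|^\kappa .
\end{equation}
Let $a=\kappa(q-2)/(q-1)$. For every $M<\infty$ there is a constant $C_M$ such that, on $\{M_n\le M\}$,
\begin{equation}\label{eq:L2}
\frac1n\sum_{i=1}^nE_{i-1}\big(\xi_i(x)-\xi_i(y)\big)^2\le C_M\|x-y\|^a\qquad\text{for all }x,y\in\X .
\end{equation}
\end{lemma}
\begin{proof}
We have $(F(x,\theta)-F(y,\theta))^+\le D_{\|x-y\|}(x,\theta)$. Integrating this and the symmetric inequality gives \eqref{eq:L1}. Write $h_i=\xi_i(x)-\xi_i(y)$. By H\"older's inequality,
\[
\frac1n\sum_iE_{i-1}h_i^2\le\Big(\frac1n\sum_iE_{i-1}|h_i|\Big)^{\frac{q-2}{q-1}}\Big(\frac1n\sum_iE_{i-1}|h_i|^q\Big)^{\frac1{q-1}} .
\]
The first average on the right is at most $2C_0\|x-y\|^\kappa$ by \eqref{eq:unbiased} and \eqref{eq:L1}. The second is at most $2^qM_n$.
\end{proof}

In particular, $f$ is continuous and $\T$ is nonempty and compact. The main theorem of this section says that $\sqrt nH_n$ lies above an SE process, up to a bounded number of single summands.

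\begin{theorem}\label{thm:lower}
Suppose that {\rm(M)} holds. Then there are an integer $k\ge1$, processes $Z_n$ on $\X$ and random variables $\rho_n=o_p(1)$ with the following properties.
\begin{enumerate}
\item[(i)] $\{Z_n\}$ is SE and $\|Z_n\|_\infty=O_p(1)$.
\item[(ii)] $Z_n(x)-\sqrt nH_n(x)\toP0$ for each $x\in\X$.
\item[(iii)] With probability tending to one,
\begin{equation}\label{eq:lower}
\sqrt nH_n(x)\ge Z_n(x)-\frac k{\sqrt n}\max_{i\le n}\xi_i(x)^--\rho_n\qquad\text{for all }x\in\X .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
For $n\ge2$ put
\[
s=\frac{q-2}{4q},\qquad b_n=n^{1/2-s},\qquad\ell_n=\Big\lceil\frac3\kappa\log_2n\Big\rceil,\qquad\delta_n=2^{-\ell_n}.
\]
Then $nb_n^{-q}=n^{-sq}$, $\delta_n^\kappa\le n^{-3}$ and $2^{\ell_n}\le2n^{3/\kappa}$. Let $\chi(t)=\max\{-b_n,\min\{t,b_n\}\}$, and define
\[
W_n(x)=\frac1{\sqrt n}\sum_{i=1}^n\big[\chi(\xi_i(x))-E_{i-1}\chi(\xi_i(x))\big],\qquad Z_n=W_n\circ\pi_{\ell_n}.
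\]
For every $z\in\X$, Markov's inequality and the bound $|t-\chi(t)|\le|t|^qb_n^{1-q}$ give
\begin{equation}\label{eq:trunc}
\sum_{i=1}^nP_{i-1}(|\xi_i(z)|>b_n)\le M_nn^{-sq},\qquad\Big|\sum_{i=1}^nE_{i-1}\chi(\xi_i(z))-nf(z)\Big|\le M_nb_n .
\end{equation}

\noindent\textbf{Step 1: equicontinuity.} Let $(z,z')$ be a link of level $j\le\ell_n$. The increment $W_n(z)-W_n(z')$ is a sum of martingale differences bounded by $4n^{-s}$, and $n^{-s}\le2^{-(j-1)s\kappa/3}$. Since $\chi$ is $1$-Lipschitz, \eqref{eq:L2} bounds the sum of their conditional variances by $3^aC_M2^{-ja}$ on $\{M_n\le M\}$. By Lemma \ref{lem:ineq}(ii),
\[
P\big(|W_n(z)-W_n(z')|>j^{-2},\ M_n\le M\big)\le2\exp\Big\{-\frac{j^{-4}}{2\cdot3^aC_M2^{-ja}+8\cdot2^{-(j-1)s\kappa/3}}\Big\}.
\]
The right side is at most $2\exp(-c2^{cj})$ for some $c>0$ independent of $j$ and $n$. Lemma \ref{lem:chain}, with $\Omega_n=\{M_n\le M\}$ and $M$ large, shows that $\{Z_n\}$ is SE.

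\smallskip
\noindent\textbf{Step 2: pointwise approximation.} Fix $x$ and let $z=\pi_{\ell_n}x$. By \eqref{eq:unbiased} and \eqref{eq:L1}, $E|S_n(x)-S_n(z)|\le3C_0n^{-2}$. By \eqref{eq:trunc} and Lemma \ref{lem:count}, with probability tending to one we have $|\xi_i(z)|\le b_n$ for all $i\le n$. In that case
\[
|S_n(z)-\sqrt nW_n(z)|\le M_nb_n=o_p(\sqrt n).
\]
This proves (ii). Since $\sum_iE_{i-1}\Upsilon_i(x)^2\le nM_n^{2/q}$, Lemma \ref{lem:ineq}(i) gives $\sqrt nH_n(x)=O_p(1)$. Hence $Z_n(x)=O_p(1)$ for every $x$. Applying this on a finite net and using SE, we obtain (i).

\smallskip
\noindent\textbf{Step 3: exceptional samples.} Call an index $i\le n$ \emph{exceptional for} $z\in\mathcal N_{\ell_n}$ if
\[
|\xi_i(z)|>b_n\qquad\text{or}\qquad D_{\delta_n}(z,\theta_i)/\psi_i(\theta_i)>1/n .
\]
By \eqref{eq:unbiased} and Assumption \ref{ass:calm}, the second event has conditional probability at most $nC_0\delta_n^\kappa\le C_0n^{-2}$. Put $\nu=\min\{sq,1\}$. On $\{M_n\le M\}$, the conditional probabilities of being exceptional for $z$ sum to at most $(M+C_0)n^{-\nu}$. Fix an integer $k>3m/(\kappa\nu)$. By Lemma \ref{lem:count}, the probability that some $z\in\mathcal N_{\ell_n}$ has $k$ or more exceptional indices is at most
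\[
P(M_n>M)+C_\X2^mn^{3m/\kappa}\,e\,(M+C_0)^kn^{-\nu k}.
\]
Letting $n\to\infty$ and then $M\to\infty$ shows that this probability tends to zero.

\smallskip
\noindent\textbf{Step 4: the lower bound.} Suppose that every $z\in\mathcal N_{\ell_n}$ has fewer than $k$ exceptional indices. Let $x\in\X$ and $z=\pi_{\ell_n}x$. If $i$ is not exceptional for $z$, then
\[
\xi_i(x)\ge\xi_i(z)-1/n=\chi(\xi_i(z))-1/n .
\]
If it is exceptional, we use $\xi_i(x)\ge\chi(\xi_i(z))-b_n-\xi_i(x)^-$. Summing over $i$,
\[
\sum_{i=1}^n\xi_i(x)\ge\sum_{i=1}^n\chi(\xi_i(z))-1-kb_n-k\max_{i\le n}\xi_i(x)^- .
\]
By \eqref{eq:trunc} and \eqref{eq:L1}, the sum on the right is at least $\sqrt nZ_n(x)+nf(x)-M_nb_n-C_0$. Thus \eqref{eq:lower} holds with $\rho_n=\big(1+C_0+(k+M_n)b_n\big)/\sqrt n=o_p(1)$.
\end{proof}

\section{Asymptotics of the Optimal Value for SAA with AMIS}\label{sec:asym}
\subsection{Functional CLT for SAA with AMIS}
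We first construct the limit process. For a compact set $\mathcal S\subset\X$, consider the following condition.

\medskip
\noindent\textbf{(V)} For all $x,y\in\mathcal S$, we have $E_{i-1}\Upsilon_i(x)^2<\infty$ a.s., and there is a finite random variable $\Gamma(x,y)$ such that
\[
\frac1n\sum_{i=1}^nE_{i-1}[\Upsilon_i(x)\Upsilon_i(y)]\toP\Gamma(x,y).
\]
For example, suppose that $\psi_i\ge c\psi$ for a constant $c>0$ and a density $\psi$ with $\int_\Theta F(x,\cdot)^2/\psi\dd\theta<\infty$ for $x\in\mathcal S$. Suppose also that, almost surely, $\psi_i$ converges almost everywhere to a possibly random $\psi_\infty$. Then dominated convergence gives (V), with
\[
\Gamma(x,y)=\int_\Theta\frac{F(x,\theta)F(y,\theta)}{\psi_\infty(\theta)}\dd\theta-f(x)f(y).
\]
Note also that (M) implies the Lindeberg condition for $\{\Upsilon_i(x)\}$ at every $x$, since the left side of \eqref{eq:lind} is then at most $2^qM_n(\eta\sqrt n)^{2-q}$.

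\begin{lemma}\label{lem:limit}
Suppose that {\rm(V)} holds on $\mathcal S$ and that $\{\Upsilon_i(x)\}$ satisfies \eqref{eq:lind} for each $x\in\mathcal S$. Let $\{Z_n\}$ be SE, with $Z_n(x)-\sqrt nH_n(x)\toP0$ for $x\in\mathcal S$. Then there is a process $Y$ on $\mathcal S$ with continuous paths which, given $\mathscr F$, is centered Gaussian with covariance $\Gamma$. The finite-dimensional vectors of $Z_n$ on $\mathcal S$ converge stably to those of $Y$, and $\inf_{\mathcal S}Z_n$ converges stably to $\min_{\mathcal S}Y$.
\end{lemma}
\begin{proof}
Let $\mathcal S_1\subset\mathcal S_2\subset\cdots$ be finite sets whose union $\mathcal S_\infty$ is dense in $\mathcal S$. Almost surely $\Gamma$ is positive semidefinite on $\mathcal S_\infty$. So, on an extension of the probability space, we can define $Y$ on $\mathcal S_\infty$ with the stated conditional law. By Theorem \ref{thm:mclt}, $Z_n$ converges stably to $Y$ on each $\mathcal S_l$. The portmanteau theorem, followed by $l\to\infty$, gives
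\[
P\Big(\sup_{x,y\in\mathcal S_\infty,\ \|x-y\|\le\delta}|Y(x)-Y(y)|>\eta\Big)\le\limsup_{n\to\infty}P\big(w(Z_n,\delta)>\eta\big).
\]
Hence $Y$ is almost surely uniformly continuous on $\mathcal S_\infty$, and it extends continuously to $\mathcal S$.

If $\mathcal S_l$ is a $\delta$-net of $\mathcal S$, then $|\inf_{\mathcal S}Z_n-\min_{\mathcal S_l}Z_n|\le w(Z_n,\delta)$. The same bound applies when a point of $\mathcal S$ is replaced by a nearest point of $\mathcal S_l$. Both convergence claims follow from the approximation theorem \cite[Theorem 3.2]{Bill}, applied under each $P(\cdot\mid A)$. Finally, Theorem \ref{thm:mclt} and uniqueness of stable limits identify the conditional law of $Y$ on every finite subset of $\mathcal S$.
\end{proof}

A two-sided use of Theorem \ref{thm:lower} settles when the functional CLT holds. Convergence in the space $\ell^\infty(\X)$ of bounded functions is understood as in \cite[Section 1.5]{VW}. For a limit with continuous paths, it is equivalent to finite-dimensional convergence together with SE.

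\begin{theorem}\label{thm:fclt}
Suppose that $-F$ also satisfies Assumption \ref{ass:calm}, that {\rm(M)} holds, and that {\rm(V)} holds on $\X$. Then the process $Y$ of Lemma \ref{lem:limit} exists on $\X$, and $\sqrt nH_n\toD Y$ in $\ell^\infty(\X)$ if and only if
\begin{equation}\label{eq:envelope}
\max_{i\le n}\|\xi_i\|_\infty=o_p(\sqrt n).
\end{equation}
\end{theorem}
\begin{proof}
Theorem \ref{thm:lower} and Lemma \ref{lem:limit} give the existence of $Y$ and finite-dimensional convergence. It remains to show that $\{\sqrt nH_n\}$ is SE exactly when \eqref{eq:envelope} holds.

Since $\X$ is bounded, we may use the same $C_0$ and $\kappa$ for $F$ and $-F$. The construction in Theorem \ref{thm:lower}, applied to $-F$, then produces $-Z_n$. Therefore, with probability tending to one,
\[
\|\sqrt nH_n-Z_n\|_\infty\le kn^{-1/2}\max_{i\le n}\|\xi_i\|_\infty+\rho_n .
\]
So \eqref{eq:envelope} implies SE.

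Conversely, suppose that $\{\sqrt nH_n\}$ is SE, and fix $\eta,\delta,M>0$. Let $\tau$ be the first $j$ with $w(S_j,\delta)>2\eta\sqrt n$. On $\{\tau=j\}$ choose $\G_j$-measurable points $U,U'$ with $\|U-U'\|\le\delta$ and $|S_j(U)-S_j(U')|>2\eta\sqrt n$. The variables
\[
d_i=\ind\{\tau<i\}\big(\Upsilon_i(U)-\Upsilon_i(U')\big)
\]
are martingale differences. Since \eqref{eq:L2} holds for all pairs simultaneously, $\sum_{i\le n}E_{i-1}d_i^2\le nC_M\delta^a$ on $\{M_n\le M\}$. If $\tau\le n$ and $|\sum_{i\le n}d_i|<\eta\sqrt n$, then $w(S_n,\delta)>\eta\sqrt n$. Lemma \ref{lem:ineq}(i) yields
\[
P(\tau\le n)\le P\big(w(\sqrt nH_n,\delta)>\eta\big)+P(M_n>M)+C_M\delta^a/\eta^2 .
\]
Thus $\limsup_nP(\tau\le n)$ is arbitrarily small if we take $M$ large and then $\delta$ small.

On $\{\tau>n\}$ we have $w(\Upsilon_i,\delta)\le4\eta\sqrt n$ for all $i\le n$. For a finite $\delta$-net $Q$ of $\X$, this gives
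\[
\max_{i\le n}\|\xi_i\|_\infty\le4\eta\sqrt n+2\|f\|_\infty+\max_{i\le n}\max_{z\in Q}|\xi_i(z)| .
\]
The last term is $o_p(\sqrt n)$ by \eqref{eq:trunc} and Lemma \ref{lem:count}. As $\eta$ is arbitrary, \eqref{eq:envelope} follows.
\end{proof}

\subsection{Main Results}
For the optimal value, \eqref{eq:envelope} can be replaced by a weaker condition, which ignores positive values and discounts suboptimal decisions.

\medskip
\noindent\textbf{(J)} $\displaystyle R_n:=\max_{i\le n}\,\sup_{x\in\X}\frac{\xi_i(x)^-}{\sqrt n+n\Delta(x)}\toP0$.

\medskip
\noindent To include the results of \cite{Shapiro,ZL}, we also allow the following alternative to (M) and (J). It is a Jain--Marcus condition, and the tightness argument under it is standard; compare \cite{Nish}.

\medskip
\noindent\textbf{(M$'$)} There are random variables $\varsigma_i\ge0$ with $\sup_nn^{-1}\sum_{i\le n}E\varsigma_i^2<\infty$ such that, almost surely, $|\Upsilon_i(x)-\Upsilon_i(y)|\le\varsigma_i\|x-y\|$ for all $x,y\in\X$. Moreover, $\{\Upsilon_i(x)\}$ satisfies \eqref{eq:lind} for each $x\in\T$.

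\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:basic} and \ref{ass:calm} hold, and let {\rm(V)} hold on $\T$. Suppose that either {\rm(M)} and {\rm(J)} hold, or {\rm(M$'$)} holds. Then
\begin{gather}
\vartheta_n=\inf_{x\in\T}f_n(x)+o_p(n^{-1/2}),\label{eq:expansion}\\
\sqrt n(\vartheta_n-\vartheta)\longrightarrow\min_{x\in\T}Y(x)\quad\text{stably},\label{eq:stable}
\end{gather}
where $Y$ has continuous paths on $\T$ and, given $\mathscr F$, is centered Gaussian with covariance $\Gamma$. In particular, if $\T=\{\hat x\}$ and $\Gamma(\hat x,\hat x)$ is nonrandom, the limit is $\mathcal N(0,\Gamma(\hat x,\hat x))$.
\end{theorem}
\begin{proof}
\textbf{Step 1.} We show that there are processes $Z_n$ with properties (i) and (ii) of Theorem \ref{thm:lower}, and variables $\rho'_n=o_p(1)$, such that with probability tending to one
\begin{equation}\label{eq:drift}
\sqrt n\big(f_n(x)-\vartheta\big)\ge\tfrac12\sqrt n\,\Delta(x)+Z_n(x)-\rho_n'\qquad\text{for all }x\in\X .
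\end{equation}
Under (M) and (J), insert $\xi_i(x)^-\le R_n(\sqrt n+n\Delta(x))$ into \eqref{eq:lower}. This gives
\[
\sqrt n\big(f_n(x)-\vartheta\big)\ge(1-kR_n)\sqrt n\,\Delta(x)+Z_n(x)-kR_n-\rho_n ,
\]
and \eqref{eq:drift} follows because $R_n\toP0$.

Under (M$'$), take $Z_n=\sqrt nH_n$ and $\rho_n'=0$, so that \eqref{eq:drift} is trivial. Let
\[
\Omega_n=\Big\{\frac1n\sum_{i=1}^n(\varsigma_i^2+E_{i-1}\varsigma_i^2)\le M\Big\}.
\]
By Markov's inequality, $\sup_nP(\Omega_n^c)\to0$ as $M\to\infty$. For a link $(z,z')$ of level $j$, Lemma \ref{lem:ineq}(iii) gives
\[
P\big(\{|Z_n(z)-Z_n(z')|>j^{-2}\}\cap\Omega_n\big)\le2\exp\{-j^{-4}4^j/(18M)\}.
\]
So $\{Z_n\}$ is SE, by Lemma \ref{lem:chain} with $\ell_n=\infty$. For $\hat x\in\T$ we have $Z_n(\hat x)=O_p(1)$ by (V) and Lemma \ref{lem:ineq}(i). For each $x$, the differences $Z_n(x)-Z_n(\hat x)$ are bounded in $L_2$. Hence $\|Z_n\|_\infty=O_p(1)$.

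\smallskip
\noindent\textbf{Step 2.} Put $I_n=\inf_\T Z_n$ and fix $\delta>0$. If $\operatorname{dist}(x,\T)\le\delta$, then $Z_n(x)\ge I_n-w(Z_n,\delta)$. On the rest of $\X$, the gap $\Delta$ is bounded below by a positive constant. There $\frac12\sqrt n\Delta+Z_n\ge I_n$ with probability tending to one, because $\|Z_n\|_\infty=O_p(1)$. Thus \eqref{eq:drift} gives
\[
\sqrt n(\vartheta_n-\vartheta)\ge I_n-w(Z_n,\delta)-o_p(1).
\]
For a finite $\delta$-net $Q\subset\T$ of $\T$, the pointwise approximation of $\sqrt nH_n$ by $Z_n$ gives
\[
\sqrt n(\vartheta_n-\vartheta)\le\sqrt n\Big(\inf_\T f_n-\vartheta\Big)\le\min_Q\sqrt nH_n\le I_n+w(Z_n,\delta)+o_p(1).
\]
Since $\{Z_n\}$ is SE and $\delta$ is arbitrary, both $\sqrt n(\vartheta_n-\vartheta)$ and $\sqrt n(\inf_\T f_n-\vartheta)$ equal $I_n+o_p(1)$. This proves \eqref{eq:expansion}, and Lemma \ref{lem:limit} with $\mathcal S=\T$ proves \eqref{eq:stable}.
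\end{proof}

\begin{remark}\label{rem:ZL}
We compare Theorem \ref{thm:main} with Theorem 4.4, Corollary 4.6 and Theorem 4.7 of \cite{ZL}. Each of these assumes \eqref{eq:lip} and implies the Lipschitz bound in (M$'$). Each also yields a decomposition
\[
\Upsilon_i(x)=v(x)\Upsilon_i(x_0)+e_i(x),\qquad\frac1n\sum_{i=1}^nE_{i-1}e_i(x)^2\toP0 ,
\]
where the $\Upsilon_i(x_0)$ are bounded and their average conditional variance tends to a constant $\sigma_0^2$. In the three statements one has $v=0$, $v=f/f(x_0)$ and $v=1$, respectively. Hence \eqref{eq:lind} and (V) hold, with $\Gamma(x,y)=\sigma_0^2v(x)v(y)$, and Theorem \ref{thm:main} applies. In all three cases $v$, and therefore $Y$, is constant on $\T$. In the first case, taking $x=x_0$ shows that condition (B3) of \cite{ZL}, as printed, forces $\sigma_0^2=0$, whereas (B1) there asks for $\sigma_0^2>0$. Theorem \ref{thm:main} places no restriction on the form of $\Gamma$.
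\end{remark}

We now turn to necessity, for sampling schemes of the following kind.

\medskip
\noindent\textbf{(D)} There are a nonrandom density $\psi$ and a constant $K\ge1$ such that $K^{-1}\psi\le\psi_i\le K\psi$ on $\Theta$ for all $i$.

\medskip
\noindent This includes iid sampling. It also includes defensive mixtures $\beta\psi+(1-\beta)\tilde\psi_i$ with fixed $\beta\in(0,1]$ and adaptive densities $\tilde\psi_i\le C\psi$. For $t,L>0$ define
\begin{gather*}
\mathcal E(t,L)=\big\{\theta\in\Theta:\ F(x,\theta)<-\big(L\sqrt t+t\Delta(x)\big)\psi(\theta)\text{ for some }x\in\X\big\},\\
\Lambda(t,L)=t\int_{\mathcal E(t,L)}\psi\dd\theta,\qquad\lambda(L)=\limsup_{t\to\infty}\Lambda(t,L)\in[0,\infty].
\end{gather*}
These quantities depend only on $F$ and $\psi$. For $L\ge1$ we have $\mathcal E(L^2t,1)\subset\mathcal E(t,L)$, and so
\begin{equation}\label{eq:scale}
\lambda(L)\ge L^{-2}\lambda(1).
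\end{equation}

Under (D) and (M), the constant $\bar M=K^{q-1}\sup_x\int_\Theta|F(x,\cdot)|^q\psi^{1-q}\dd\theta$ is finite, and $E_{i-1}|\xi_i(x)|^q\le\bar M$ for all $i$ and $x$. With $\sigma=\bar M^{1/q}$, it follows that
\begin{equation}\label{eq:sigma}
M_n\le\bar M,\qquad E_{i-1}\Upsilon_i(x)^2\le\sigma^2,\qquad|f(x)|\le\sigma .
\end{equation}
The next lemma shows that the other samples are unlikely to cancel one large negative summand, even though its location is random.

\begin{lemma}\label{lem:tail}
Suppose that {\rm(D)} and {\rm(M)} hold. For every $L>9K\sigma$,
\[
\limsup_{n\to\infty}P\big(\sqrt n(\vartheta_n-\vartheta)\le-L\big)\ge\frac1{4K^2}\min\Big\{\lambda\big(2\sqrt KL\big),\frac12\Big\}.
\]
\end{lemma}
\begin{proof}
Fix $n$, and put $L'=2\sqrt KL$ and $\mu=K^{-1}\min\{\Lambda(Kn,L'),1/2\}$. The measure $\psi\dd\theta$ has no atoms. By measurable selection, there are therefore a Borel set $B\subset\mathcal E(Kn,L')$ with $\int_B\psi\dd\theta=\mu/n$ and a Borel map $\bar x:B\to\X$ such that
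\[
F(\bar x(\theta),\theta)<-K\big(2L\sqrt n+n\Delta(\bar x(\theta))\big)\psi(\theta)\qquad\text{for }\theta\in B .
\]
When $\theta_i\in B$, write $X_i=\bar x(\theta_i)$. Since $\psi_i\le K\psi$, we then have $\xi_i(X_i)<-2L\sqrt n-n\Delta(X_i)$. Using $\vartheta_n\le f_n(X_i)$ and \eqref{eq:sigma}, we get for $i\le n$
\begin{equation}\label{eq:onejump}
n(\vartheta_n-\vartheta)\le-2L\sqrt n+\sigma+S_{i-1}(X_i)+(S_n-S_i)(X_i)\qquad\text{on }\{\theta_i\in B\}.
\end{equation}

By (D), $\mu/(Kn)\le P_{i-1}(\theta_i\in B)\le K\mu/n$. Let $\tau$ be the first $i$ with $\theta_i\in B$. Then $P(\tau\le n)\le K\mu\le1/2$, and consequently
\[
P(\tau\le n)\ge\sum_{i=1}^nP(\tau\ge i)\frac\mu{Kn}\ge\frac\mu{2K}.
\]
For the samples before time $i$, we condition on $\G_{i-1}$ and use $\psi_i\le K\psi$, Fubini's theorem and Chebyshev's inequality:
\[
P\big(\theta_i\in B,\ S_{i-1}(X_i)>\tfrac13L\sqrt n\big)\le K\int_BP\big(S_{i-1}(\bar x(\theta))>\tfrac13L\sqrt n\big)\psi(\theta)\dd\theta\le\frac{K\mu}n\cdot\frac{9\sigma^2}{L^2}.
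\]
For the samples after time $i$, we condition on $\G_i$, which fixes $X_i$. Chebyshev's inequality gives the same bound for $P\big(\theta_i\in B,\ (S_n-S_i)(X_i)>\frac13L\sqrt n\big)$.

If $\tau\le n$ and none of these $2n$ events occurs, then the right side of \eqref{eq:onejump} with $i=\tau$ is at most $-L\sqrt n$, because $\sigma\le L/3$. Hence
\[
P\big(\sqrt n(\vartheta_n-\vartheta)\le-L\big)\ge\frac\mu{2K}-\frac{18K\sigma^2\mu}{L^2}\ge\frac\mu{4K}.
\]
Finally, $\mathcal E(t,L')$ decreases in $t$, so $\Lambda(t,L')\le\frac{n+1}n\Lambda(Kn,L')$ for $Kn\le t\le K(n+1)$. Thus $\limsup_n\Lambda(Kn,L')=\lambda(L')$, and the lemma follows.
\end{proof}

Under (M) and (V), the process $Y$ exists whether or not (J) holds, by Theorem \ref{thm:lower} and Lemma \ref{lem:limit}. We can therefore ask exactly when it describes the optimal value.

\begin{theorem}\label{thm:iff}
Suppose that {\rm(D)} and {\rm(M)} hold, and that {\rm(V)} holds on $\T$. The following statements are equivalent:
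\begin{enumerate}
\item[(a)] $\sqrt n(\vartheta_n-\vartheta)\toD\min_\T Y$;
\item[(b)] condition {\rm(J)} holds;
\item[(c)] $\lambda(1)=0$.
\end{enumerate}
Moreover, $\vartheta_n-\vartheta=O_p(n^{-1/2})$ if and only if $\lambda(L)\to0$ as $L\to\infty$.
\end{theorem}
\begin{proof}
(c)$\Rightarrow$(b). Let $0<\eta\le1$ and $t=(\eta/K)^2n$. If $\xi_i(x)<-\eta(\sqrt n+n\Delta(x))$, then $\psi_i\ge\psi/K$ gives
\[
\frac{F(x,\theta_i)}{\psi(\theta_i)}<-\frac\eta K\big(\sqrt n+n\Delta(x)\big)\le-\big(\sqrt t+t\Delta(x)\big).
\]
So $\theta_i\in\mathcal E(t,1)$. Therefore $P(R_n>\eta)\le nK\Lambda(t,1)/t=K^3\eta^{-2}\Lambda(t,1)\to0$.

(b)$\Rightarrow$(a). This follows from Theorem \ref{thm:main}.

(a)$\Rightarrow$(c). By \eqref{eq:sigma} and \eqref{eq:L2}, almost surely on a countable dense subset of $\T$,
\[
\Gamma(x,x)\le\sigma^2,\qquad\Gamma(x,x)-2\Gamma(x,y)+\Gamma(y,y)\le C_{\bar M}\|x-y\|^a .
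\]
Dudley's entropy bound \cite[Corollary 2.2.5]{VW}, applied given $\mathscr F$, bounds $E[\max_\T Y^2\mid\mathscr F]$ by a nonrandom constant. Hence $L^2P(\min_\T Y\le-L)\to0$ as $L\to\infty$. On the other hand, (a), the portmanteau theorem, Lemma \ref{lem:tail} and \eqref{eq:scale} show that for all large $L$
\[
L^2P\big(\min_\T Y\le-L\big)\ge\frac1{4K^2}\min\Big\{\frac{\lambda(1)}{4K},\frac{L^2}2\Big\}.
\]
Thus $\lambda(1)=0$.

It remains to prove the last assertion. If $\vartheta_n-\vartheta=O_p(n^{-1/2})$, then $\lambda(L)\to0$ by Lemma \ref{lem:tail}. For the converse, note first that $\sqrt n(\vartheta_n-\vartheta)\le\sqrt nH_n(\hat x)=O_p(1)$ for any $\hat x\in\T$. When \eqref{eq:lower} holds, we also have
\[
\sqrt n(\vartheta_n-\vartheta)\ge-\|Z_n\|_\infty-\rho_n-L ,
\]
unless $k\xi_i(x)^->L\sqrt n+n\Delta(x)$ for some $i\le n$ and $x\in\X$. In that case $\theta_i\in\mathcal E\big(n/(kK),L/\sqrt{kK}\big)$. The probability that this happens for some $i\le n$ has upper limit at most $kK^2\lambda(L/\sqrt{kK})$, which tends to zero as $L\to\infty$.
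\end{proof}

We next determine which moments guarantee the limit law for Lipschitz integrands. Condition (D) is no longer assumed. For $1\le p\le2$, consider the following condition.

\medskip
\noindent\textbf{(H$_p$)} The bound \eqref{eq:lip} holds, and $A_i:=\alpha(\theta_i)/\psi_i(\theta_i)$ satisfies $\max_{i\le n}A_i=o_p(n^{1/p})$.

\medskip
\noindent By a union bound, the second requirement holds whenever $\{A_i^p\}$ is uniformly integrable. In particular it holds for iid samples with $EA_1^p<\infty$. Write $\T(\epsilon)=\{x\in\X:\Delta(x)\le\epsilon\}$.

\begin{theorem}\label{thm:moments}
Let $f$ be a Lipschitz function on $\X$ and let $1\le p\le2<q$. Consider the condition
\begin{equation}\label{eq:cover}
N\big(\T(\epsilon),\epsilon^{2/p-1}\big)=O(\epsilon^{2-q})\qquad\text{as }\epsilon\downarrow0 .
\end{equation}
\begin{enumerate}
\item[(i)] Suppose that \eqref{eq:cover} holds. Then every model $(F,\{\psi_i\})$ with objective $f$ that satisfies {\rm(H$_p$)}, and {\rm(M)} with exponent $q$, also satisfies {\rm(J)}. If in addition {\rm(V)} holds on $\T$, then \eqref{eq:expansion} and \eqref{eq:stable} hold.
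\item[(ii)] Suppose that \eqref{eq:cover} fails. Then there is a model with objective $f$ and iid samples that satisfies \eqref{eq:lip}, $EA_1^p<\infty$ and $\sup_xE|\xi_1(x)|^q<\infty$, but for which $\sqrt n(\vartheta_n-\vartheta)$ is not bounded in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $u=2/p-1\in[0,1]$, so that $1/p-u/2=1/2$ and $p(1+u)=2$.

(i) By \eqref{eq:cover} and compactness, $N(\T(\epsilon),\epsilon^u)\le C_1(1+\epsilon^{2-q})$ for all $\epsilon>0$. Fix $\eta>0$ and $L\ge1$. For $j\ge0$ let $\epsilon_j=2^j/\sqrt n$. Let $Q_j$ be the set of centers of a smallest cover of $\T(L\epsilon_j)$ by balls of radius $(L\epsilon_j)^u$. Then
\[
|Q_j|\le C_1\big(1+L^{2-q}n^{q/2-1}\big).
\]
By (H$_p$), the event $\{\max_{i\le n}A_i\le\eta n^{1/p}/(4L)\}$ has probability tending to one. Suppose that it occurs and that $R_n>\eta$. Choose $i\le n$ and $x$ with $\xi_i(x)<-\eta(\sqrt n+n\Delta(x))$, and let $j\ge0$ be the least integer with $\Delta(x)\le\epsilon_j$. Then $\sqrt n+n\Delta(x)\ge2^j\sqrt n/2$. There is $z\in Q_j$ with $\|x-z\|\le(L\epsilon_j)^u$, and so
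\[
|\xi_i(x)-\xi_i(z)|\le\frac{\eta n^{1/p}}{4L}L^u2^{ju}n^{-u/2}\le\frac\eta42^j\sqrt n .
\]
Hence the event
\[
B_i=\big\{|\xi_i(z)|>\tfrac\eta42^j\sqrt n\ \text{ for some }j\ge0\text{ and }z\in Q_j\big\}
\]
occurs. By Markov's inequality,
\[
\sum_{i=1}^nP_{i-1}(B_i)\le\sum_{j\ge0}|Q_j|\,nM_n\Big(\frac4{\eta2^j\sqrt n}\Big)^q\le2C_1(4/\eta)^qM_n\big(n^{1-q/2}+L^{2-q}\big).
\]
Lemma \ref{lem:count} with $k=1$ now gives, for every $M>0$,
\[
\limsup_{n\to\infty}P(R_n>\eta)\le\limsup_{n\to\infty}P(M_n>M)+2eC_1(4/\eta)^qML^{2-q}.
\]
Letting $L\to\infty$ and then $M\to\infty$ proves (J). The remaining claim follows from Theorem \ref{thm:main}.

(ii) For each fixed $l\ge1$, a volume comparison in $\R^m$ gives $N(A,\rho)\le C(l,m)N(A,2^{l+1}\rho)$ for all $A\subset\X$ and $\rho>0$. As \eqref{eq:cover} fails,
\[
\limsup_{\epsilon\downarrow0}\epsilon^{q-2}N\big(\T(\epsilon),2^{l+1}\epsilon^u\big)=\infty .
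\]
A maximal separated subset is a net. We can therefore choose $\epsilon_l\in(0,2^{-l}]$ and a finite set $Q_l\subset\T(\epsilon_l)$ such that, with $h_l=2^l\epsilon_l^u$,
\[
|Q_l|\ge2^l\epsilon_l^{2-q},\qquad\|z-z'\|>2h_l\quad\text{for distinct }z,z'\in Q_l .
\]
Let $\mu_l=l\epsilon_l^2$, so that $\sum_l\mu_l<1$. Take $\Theta=[0,1]$ and $\psi_i=\psi=1$ on $\Theta$. Choose disjoint intervals $I_{l,z}^+,I_{l,z}^-\subset\Theta$, for $l\ge1$ and $z\in Q_l$, each of length $\mu_l/(2|Q_l|)$. Define
\[
F(x,\theta)=f(x)\pm\frac3{\epsilon_l}\Big(1-\frac{\|x-z\|}{h_l}\Big)^+\qquad\text{for }\theta\in I_{l,z}^\pm ,
\]
and $F(x,\theta)=f(x)$ on the rest of $\Theta$.

For each $l$, a point $x$ is within distance $h_l$ of at most one $z\in Q_l$. Thus
\[
\int_0^1|F(x,\theta)-f(x)|^q\dd\theta\le\sum_l\frac{\mu_l}{|Q_l|}\Big(\frac3{\epsilon_l}\Big)^q\le3^q\sum_ll2^{-l}<\infty
\]
uniformly in $x$. By symmetry of the signs, the objective is $f$. On $I^\pm_{l,z}$, the Lipschitz constant of $F(\cdot,\theta)$ exceeds that of $f$ by at most $3/(\epsilon_lh_l)$, and
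\[
\sum_l\mu_l(\epsilon_lh_l)^{-p}=\sum_ll2^{-lp}<\infty .
\]
So \eqref{eq:lip} holds with $EA_1^p<\infty$. The model also satisfies (D), (M) and (V).

Now let $t=\epsilon_l^{-2}$, with $l$ so large that $\|f\|_\infty<1/\epsilon_l$. For $z\in Q_l$ and $\theta\in I_{l,z}^-$,
\[
F(z,\theta)<-2/\epsilon_l\le-\big(\sqrt t+t\Delta(z)\big).
\]
Hence $\Lambda(t,1)\ge t\mu_l/2=l/2$, and $\lambda(1)=\infty$. By \eqref{eq:scale}, $\lambda(L)=\infty$ for all $L\ge1$. The last assertion of Theorem \ref{thm:iff} completes the proof.
\end{proof}

\begin{corollary}\label{cor:exponents}
Suppose that \eqref{eq:lip} and {\rm(M)} hold, and that {\rm(V)} holds on $\T$. Then {\rm(H$_1$)} holds for a suitable choice of $\alpha$. Moreover, \eqref{eq:expansion} and \eqref{eq:stable} hold in each of the following cases:
\begin{enumerate}
\item[(a)] {\rm(H$_p$)} holds and $q\ge2+m(2/p-1)$. In particular, $q\ge m+2$ alone suffices.
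\item[(b)] $\T$ is finite, $\Delta(x)\ge c\operatorname{dist}(x,\T)^\gamma$ on $\X$ for some $c>0$ and $\gamma\ge1$, {\rm(H$_p$)} holds, and
\[
q\ge2+m\Big(\frac2p-1-\frac1\gamma\Big).
\]
In particular, for $\gamma=2$, either {\rm(H$_{4/3}$)} or $q\ge2+m/2$ suffices.
\end{enumerate}
In the range $1\le p\le2<q$, neither inequality for $q$ can be weakened.
\end{corollary}
\begin{proof}
Let $\{x_j\}_{j\ge1}$ be dense in $\X$ and put $G=\sum_j2^{-j}|F(x_j,\cdot)|$. If $G(\theta)=0$, then $F(\cdot,\theta)\equiv0$ by continuity, so we may set $\alpha(\theta)=0$. By Jensen's inequality, $\sum_{i\le n}E_{i-1}(G(\theta_i)/\psi_i(\theta_i))^q\le nM_n$. Let $\eta,L>0$. Splitting according to whether $\alpha>LG$, and using \eqref{eq:unbiased} and Markov's inequality, we get
\[
\sum_{i=1}^nP_{i-1}(A_i>\eta n)\le\frac1\eta\int_{\{\alpha>LG\}}\alpha\dd\theta+(L/\eta)^qn^{1-q}M_n .
\]
The integral tends to zero as $L\to\infty$, so the left side is $o_p(1)$. Lemma \ref{lem:count} gives (H$_1$).

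Let $u=2/p-1$. We always have $N(\T(\epsilon),\epsilon^u)=O(\epsilon^{-mu})$. In case (b), $\T(\epsilon)$ lies in $|\T|$ balls of radius $(\epsilon/c)^{1/\gamma}$, so $N(\T(\epsilon),\epsilon^u)=O(1+\epsilon^{-m(u-1/\gamma)})$. In both cases Theorem \ref{thm:moments}(i) applies. On $\X=[-1,1]^m$, these two orders are attained by $f=0$ and $f(x)=\|x\|^\gamma$, respectively. Sharpness follows from Theorem \ref{thm:moments}(ii).
\end{proof}

\begin{remark}\label{rem:examples}
In the following two examples the limit law holds and the functional CLT fails.

First, let $\X=[-1,1]^m$, $p=4/3$ and $2<q<2+m/2$. Let $F_0$ be the integrand given by Theorem \ref{thm:moments}(ii) for the zero objective, and set $F(x,\theta)=\|x\|^2+F_0(x,\theta)$ on $\Theta$. The two models have the same $H_n$, so $\sqrt n\|H_n\|_\infty$ is not bounded in probability. Nevertheless, Corollary \ref{cor:exponents}(b) applies to $F$.

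Second, let $\X=\Theta=[0,1]$, $F(x,\theta)=|x-\theta|^{-1/3}$ for $x\ne\theta$, and $F(x,x)=0$. Then $\T=\{0,1\}$, and direct integration gives $\int_0^1D_\delta(x,\theta)\dd\theta\le3(2\delta)^{2/3}$. Suppose that the $\psi_i$ are bounded below on $\Theta$ by a positive constant and almost surely converge almost everywhere. Then (M) holds with $q=5/2$, (V) holds, and $R_n=0$. So Theorem \ref{thm:main} applies, although $f_n$ is unbounded near every sample in $\Theta$.
\end{remark}

\begin{remark}\label{rem:q2}
Theorem \ref{thm:main} becomes false if $q=2$ is allowed in (M). Let $\X=\Theta=[0,1]$ and $\psi_i=1$. For $j\ge1$, let $g_j$ be the symmetric tent function of height one on $[1/(j+1),1/j]$, with peak at $z_j$, and let $\sigma_j^2=(\ln(j+2))^{-1/2}$. Set $F(\cdot,\theta)=\pm2^jg_j$ on two intervals of length $4^{-j}\sigma_j^2/2$, with all these intervals disjoint, and set $F=0$ elsewhere.

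Then $f=0$, conditions \eqref{eq:lip} and (V) hold, and $\sup_xE\xi_1(x)^2\le1$. Since $\sigma_j\to0$, we have $t^2P(\|\xi_1\|_\infty>t)\to0$, which gives (J). However, the variables $\sqrt nf_n(z_j)$ converge jointly to independent $\mathcal N(0,\sigma_j^2)$ variables. By the Borel--Cantelli lemma, the infimum of these limits is $-\infty$ almost surely. Hence $\sqrt n(\vartheta_n-\vartheta)\to-\infty$ in probability.
\end{remark}

\section{Conclusion}\label{sec:concl}
We have studied the limit law of the optimal value of SAA with AMIS without passing through a functional CLT. Under a pointwise moment of order $q>2$, the error process lies above an equicontinuous process up to a bounded number of summands (Theorem \ref{thm:lower}). The limit law then follows from the single-sample condition (J) (Theorem \ref{thm:main}). This condition is necessary for comparable densities (Theorem \ref{thm:iff}), and it leads to the exact relation between moments and the geometry of the near-optimal sets (Theorem \ref{thm:moments}).

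Our proof that (J) is necessary uses (D), which prevents the sampler from steering a large negative summand toward a decision where an earlier positive one would cancel it. We leave open an exact criterion for an individual scheme without (D), as well as the description of the limits that arise when $\lambda(1)>0$ but $\lambda(L)\to0$.

\end{document}
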